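\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Onset of period-two cycles in synchronous Hebbian\\ neural networks at low temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stationary state of Little's synchronous network with $N$ neurons, $\alpha N$ Hebbian patterns and a self-interaction $J_0$ is studied without assuming replica symmetry. For binary or Gaussian patterns, every $\alpha>0$ and every $J_0<0$, we prove that the ground states are cycles of period two in which a positive fraction of the neurons flip. At low enough positive temperature the oscillation survives as long-range order, and it is visible in the autocorrelation for a time of order $N$. For Gaussian patterns at every load, and for binary patterns with $\alpha>(\pi/2-1)^2\approx0.326$, we prove that the threshold is exactly $J_0=0$. In these cases Little's and Hopfield's networks have the same ground-state energy per neuron at $J_0=0$, the flipping fraction of the ground states vanishes continuously there, and for $J_0>0$ there is no period-two order at low temperature.
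\end{abstract}

\section{Introduction}

In Little's model \cite{Li74} all neurons are updated at once. With symmetric couplings the noiseless dynamics ends in a fixed point or in a cycle of period two, and the noisy dynamics has an explicit stationary law on pairs of consecutive states \cite{Pe84}. The cycles have no counterpart in Hopfield's sequential network, so the first question about the model is when they matter. For finitely many patterns and no self-interaction the two networks have the same thermodynamics \cite{AGS85}. For $p=\alpha N$ patterns, the replica-symmetric theory of Fontanari and K\"oberle \cite{FK87} gives cycles in which all neurons flip, provided the self-interaction $J_0$ is rather large and negative. The phase that carries these cycles is paramagnetic and has negative entropy, so that description cannot be right.

Metz and Theumann \cite{MT08} returned to the problem through the dynamics. They found that the oscillation of the overlap with a pattern is damped by synaptic or stochastic noise, and concluded that period-two cycles occupy no finite region of the phase diagram. Two questions remain. Can a period-two oscillation survive both kinds of noise in the true stationary state? If so, how negative must $J_0$ be?

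The equilibrium theory of Hopfield's network has recently become rigorous. A variational formula was announced for Gaussian patterns in \cite{CCM26} and proved for binary patterns in \cite{ABC26}; see also \cite{BD26}. These formulas build on the solution of non-convex spin glasses with Gaussian Hamiltonians \cite{Mo21,CIM26,CM26,CHI26}, to which Hopfield's network is reduced by a Hubbard--Stratonovich transformation. Little's network has no such reduction with real variables, because the flipping neurons interact with the anti-Hebbian sign. For independent Gaussian couplings, the equivalence of the synchronous and sequential models was predicted in \cite{BPR92}. For Hebbian couplings at extensive load we know of no earlier proof of such an equivalence, nor of period-two order.

We answer the first question for binary and for Gaussian patterns. At every load $\alpha>0$, an arbitrarily weak negative self-interaction produces period-two order at low enough temperature (Theorem~\ref{thm:neg}). In particular, the low-temperature phase with $J_0<0$ is never paramagnetic. We answer the second question, at low temperature, for Gaussian patterns at every load and for binary patterns with $\alpha>(\pi/2-1)^2$. There the threshold is exactly $J_0=0$, whatever the load, and at the threshold Little's network has the ground-state energy of Hopfield's (Theorem~\ref{thm:pos}). Little's original model thus lies on the phase boundary.

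The first result comes from showing that the lowest states of Hopfield's network cannot all be rigid. The second uses a decoupling procedure in three steps. The Gaussian correlation inequality gives the flipping neurons their own independent patterns. The anti-Hebbian sign of these patterns is then reversed. Finally, sharing the neurons optimally between two independent Hopfield networks is shown to gain nothing over a single network.

The paper is organized as follows. Section~2 defines the model and collects the known tools. Section~3 develops the decoupling procedure. The two theorems are stated and proved in Section~4, and Section~5 discusses what they leave open.

\section{The model and the cascade approach}

Let $\Xi$ be a $p\times N$ matrix, $p=\lfloor\alpha N\rfloor$, with independent entries. They are either uniform on $\{\pm1\}$ (binary patterns) or standard normal (Gaussian patterns). The rows of $\Xi$ are the patterns $\xi^\mu$, and its columns are denoted by $\xi_i$. Put $J_{ij}=\xi_i\cdot\xi_j/N$ for $i\ne j$ and $J_{ii}=0$. At temperature $T=1/\beta$, the state $\sigma\in\{\pm1\}^N$ is followed by $\tau$ with probability
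\[
P(\sigma,\tau)=\prod_i\tfrac12\Big\{1+\tau_i\tanh\beta\big[(J\sigma)_i+J_0\sigma_i\big]\Big\}.
\]
The chain is reversible. In the stationary state, two consecutive states have a law proportional to $e^{\beta L_{J_0}}$, where $L_{J_0}(\sigma,\tau)=\sigma^TJ\tau+J_0\,\sigma\cdot\tau$ \cite{Pe84}. We write $\langle\cdot\rangle$ for Gibbs averages, mark a second replica with a prime, and write $\E$ for the disorder average. The maximizers of $L_{J_0}$ are the \emph{ground states}. Ties apart, they are orbits of period one or two of the noiseless dynamics.

Let
\[
u=\tfrac12(\sigma+\tau),\qquad v=\tfrac12(\sigma-\tau),\qquad \rho=|v|^2/N .
\]
At each site exactly one of $u_i,v_i$ is nonzero, and $\rho$ is the fraction of flipping neurons. With Hopfield's function $H(\sigma)=\sigma^TJ\sigma$ we have
\begin{equation}\label{eq:L}
L_{J_0}=L_0+J_0N(1-2\rho),\qquad
L_0=u^TJu-v^TJv=\tfrac12[H(\sigma)+H(\tau)]-2v^TJv .
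\end{equation}
Taking $\tau=\sigma$ gives $\max L_{J_0}\ge\max H+J_0N$.

At $T>0$ some neurons always flip, so $\rho>0$ is not a sign of order. The order parameter for a coherent oscillation is
\[
Q_N=\E\big\langle (v\cdot v'/N)^2\big\rangle=\frac1{N^2}\sum_{i,j}\E\langle v_iv_j\rangle^2 .
\]
We write $C_N(t)$ for the expectation of $\sigma(0)\cdot\sigma(t)/N$ in the stationary chain, averaged over the disorder.

\subsection{Estimates on the patterns}

\begin{lemma}\label{lem:pat}
There is $K=K(\alpha)$ with the following property. Let $\omega(\delta)=K\sqrt{\delta\log(e/\delta)}$. For each $\delta\in(0,1]$ there is $\epsilon_\delta>0$ such that, with probability tending to one:
\begin{enumerate}
\item[(a)] $\|\Xi\|^2\le KN$ and $\|J\|\le K$;
\item[(b)] $\|J_{SS}\|\le\omega(\delta)$ for every set $S$ of at most $\delta N$ sites;
\item[(c)] every $v\in\{0,\pm1\}^N$ with $|v|^2\ge\delta N$ has $|\xi^\mu\cdot v|\ge\epsilon_\delta\sqrt N$ for at least $p/2$ patterns;
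\item[(d)] for every set $S$ of at least $\delta N$ sites, some $v\in\{\pm1\}^S$ has $v^TJ_{SS}v\ge\epsilon_\delta N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Parts (a) and (b) follow from the usual singular-value bounds for matrices with independent sub-Gaussian entries \cite[Chapter 4]{Ve18}, with a union bound over $S$. For (c), the central limit theorem bounds the probability of $|\xi^\mu\cdot v|<\epsilon\sqrt N$ by $2\epsilon/\sqrt\delta$ for large $N$. So (c) fails with probability at most $3^N2^p(2\epsilon/\sqrt\delta)^{p/2}$, which vanishes for small $\epsilon$.

For (d), the variables $\sqrt N J_{ij}$, $i\neq j$, are asymptotically normal, and they are independent on disjoint pairs. For small $\epsilon$, with probability tending to one, at most $\delta^2N^2/2$ entries of $J$ are smaller than $\epsilon/\sqrt N$ in modulus. Then $\sum_{i,j\in S}J_{ij}^2\ge\delta^2\epsilon^2N/2$. Let $v$ be the vector of signs of a Gaussian vector with covariance $I+J_{SS}/K$. The mean of $v^TJ_{SS}v$ is
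$\frac2\pi\sum_{i,j\in S}J_{ij}\arcsin(J_{ij}/K)\ge\frac2{\pi K}\sum_{i,j\in S}J_{ij}^2$.
\end{proof}

All moments of $\|\Xi\|/\sqrt N$ are bounded, so events of vanishing probability contribute $o(N)$ to expected maxima and free energies.

We also use concentration. Put $m_\mu(u)=\xi^\mu\cdot u/N$, and let $Z$ be any of the sums over spins that occur below. Flipping a binary entry $\xi_i^\mu$ changes $\log Z$ by at most $C_\beta\langle|m_\mu(u)|+|m_\mu(v)|+|\xi^\mu_i|/N\rangle$. The derivative in a Gaussian entry obeys the same bound. The squares of these bounds add up to $O(\|\Xi\|^2)$. The moment forms of the Efron--Stein and Gaussian Poincar\'e inequalities \cite{BLM13} then give
\begin{equation}\label{eq:conc}
\|\log Z-\E\log Z\|_{L^r}=O(\sqrt N)\qquad\text{for every fixed } r .
\end{equation}
Hence $\E\log\sum_jZ_j=\max_j\E\log Z_j+o(N)$ for polynomially many such sums. Taking $\beta$ large, we also see that the corresponding maxima lie within $o(N)$ of their means in $L^1$.

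\subsection{Paths and cascades}

Let $d\in\{1,2\}$. A \emph{path} is a nondecreasing right-continuous map $q=(q^s)_{s\le d}:[0,1)\to[0,1]^d$. A step path equals $q_l$ on $[\zeta_l,\zeta_{l+1})$, where $0=\zeta_0<\dots<\zeta_{k+1}=1$. Put $q_{-1}=0$ and $q_{k+1}=(1,\dots,1)$. Let $z_l^s$, $0\le l\le k+1$, be independent centred Gaussian variables of variance $q^s_l-q^s_{l-1}$. For $\phi:\R^d\to\R$, Parisi's recursion is
\begin{equation}\label{eq:rec}
X_{k+1}=\phi(z_0+\dots+z_{k+1}),\qquad X_{l-1}=\zeta_l^{-1}\log\E_{z_l}e^{\zeta_lX_l},\qquad \cP_\phi(q)=\E X_0 .
\end{equation}

Call $\phi$ \emph{regular} if it is smooth with bounded first and second derivatives. For regular $\phi$, integration by parts gives $\partial\cP_\phi/\partial q_l^s=-\frac12(\zeta_{l+1}-\zeta_l)\Gamma_l^s$. Here $\Gamma^s_l$ is the second moment of $\partial_sX_l$ under the tilted law, for which $(\partial_sX_l)_l$ is a bounded martingale. So $\Gamma_l^s$ is nonnegative, bounded and nondecreasing in $l$. Summation by parts yields
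\begin{equation}\label{eq:mono}
\cP_\phi(\tilde q)-\cP_\phi(q)\le C_\phi\max_s\sup_{0\le\zeta\le1}\int_\zeta^1(q^s-\tilde q^s).
\end{equation}
In particular, $\cP_\phi$ and \eqref{eq:mono} extend by continuity to all paths.

A \emph{system} is a random finite measure on a space whose points carry $d$ unit vectors $x^s$. Two replicas have overlaps $R^s=x^s\cdot x'^s$. Let $z=(g^s\cdot x^s)_{s\le d}$, with new independent standard Gaussian vectors $g^s$, and let $z^{(1)},z^{(2)},\dots$ be independent copies of this field. A sequence of systems \emph{has path $q$} if $q^s$ is the quantile function of the limit law of $R^s$ under $\E\langle\cdot\rangle$, and
\begin{equation}\label{eq:cav}
\E\log\Big\langle\exp\sum_{j\le A}\phi(z^{(j)})\Big\rangle\to A\,\cP_\phi(q)
\end{equation}
for every integer $A\geq1$ and every regular $\phi$.

We use the following form of Panchenko's ultrametricity and synchronization theorems \cite{Pa13,Pa15}. Suppose the Ghirlanda--Guerra identities hold asymptotically for all the functions $(a\cdot R)^k$, with $a$ a rational probability vector and $k\ge1$. Then every limit of the overlap array is a limit of arrays of Ruelle cascades, and so a subsequence of the systems has a path.

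For $d=1$, let $\zeta(y)$ be the Lebesgue measure of $\{q\le y\}$. This is the exponent that \eqref{eq:rec} applies to the increment at variance $y$. Put
\[
D(y)=\int_y^1\zeta(y')\,dy',\qquad S(q)=\frac12\int_0^1\Big(\frac1{D(y)}-\frac1{1-y}\Big)dy\ \ge0 .
\]
We use the Crisanti--Sommers entropy $S$ only when $\sup q<1$. The recursion preserves quadratic functions, and for a step path it gives
\begin{equation}\label{eq:quad}
\cP_{cz^2}(q)=\int_0^1\frac{c\,dy}{1-2cD(y)}\quad\text{if }2cD(0)<1,
\end{equation}
and $+\infty$ otherwise. Therefore, for systems with path $q$ and for $c\geq0$,
\begin{equation}\label{eq:quadb}
\begin{aligned}
\limsup\E\log\Big\langle\exp\Big[-c\sum_{j\le A}(z^{(j)})^2\Big]\Big\rangle&\le-A\int_0^1\frac{c\,dy}{1+2cD},\\
\liminf\E\log\big\langle e^{cz^2}\big\rangle&\ge\int_0^1c\,(1+2cD)\,dy .
\end{aligned}
\end{equation}
To see this, replace $z^2$ by bounded regular functions that increase to it, and apply \eqref{eq:cav}. By \eqref{eq:mono}, $q$ may then be replaced by a step path below it in the first line, and by a step path above it in the second. Monotone convergence and \eqref{eq:quad} finish the argument.

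\subsection{Contact points}

We shall compare the two ends of a chain of systems by Mourrat's contact-point argument \cite{Mo21}, in the following discrete form.

For each $N$, consider systems indexed by $n=0,\dots,n_1$, with $n_1$ of order $N$. They may depend continuously on a parameter $\lambda$ in a compact set. Let $\varphi_n(\lambda)$ be the expected logarithm of the total mass. Enumerate the pairs $(a_j,k_j)$ above so that $k_j\le j$. Let $g_j$ be independent centred Gaussian fields with covariance $(a_j\cdot R)^{k_j}$. Multiply each measure by
\[
\exp\Big(\theta\sum_{j\le\log N}t_jg_j\Big),\qquad\theta=N^{3/8},\quad t_j\in[1,3],
\]
and call the new value $\varphi_n(\lambda,t)$. It differs from $\varphi_n(\lambda)$ by $o(N)$.

For each $n\geq1$ and $\lambda$ we also choose a \emph{cavity system}, perturbed in the same way. Its value $\varphi'_n$ must satisfy, uniformly in $\lambda$ and $t$,
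\begin{equation}\label{eq:adj}
\varphi_n-O(1)\le\varphi_n'\le\max(\varphi_{n-1},\varphi_n)+O(1).
\end{equation}
We assume that all the logarithms of masses have fluctuations $O(\sqrt N)$ in $L^1$. In our applications this follows from Gaussian concentration. Cascade weights, when present, add only $O(1)$ to the fluctuations \cite{Mo21}.

\begin{lemma}\label{lem:contact}
Suppose that $\limsup n_1^{-1}[\max_\lambda\varphi_{n_1}(\lambda)-\max_\lambda\varphi_0(\lambda)]>b$. Then along a subsequence there are $n\ge1$, $\lambda$ and $t$, depending on $N$, such that:
\begin{enumerate}
\item[(i)] $\liminf[\varphi_n(\lambda,t)-\varphi_{n-1}(\lambda,t)]>b$;
\item[(ii)] $\lambda$ maximizes $\varphi_n(\cdot,t)$;
\item[(iii)] the system $(n,\lambda,t)$ and its cavity system have one and the same path.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $b'>b$ below the upper limit, and maximize
$\varphi_n(\lambda,t)-b'n-20\theta^2\sum_j(t_j-2)^2$ over $n$, $\lambda$ and $t$.
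Along a subsequence the maximizer has $n\ge1$, which gives (i) and (ii). Since
\[
\partial_{t_j}\varphi_n=\theta\,\E\langle g_j\rangle=\theta^2t_j\big(1-\E\langle(a_j\cdot R)^{k_j}\rangle\big)\in[0,6\theta^2],
\]
the maximizer has $|t_j-2|\le1/2$.

Put $h=N^{-1/8}$ and $c_j=40\theta^2(t_j-2)$. By maximality and \eqref{eq:adj}, both $\varphi=\varphi_n$ and $\varphi=\varphi'_n$ satisfy $\varphi(t\pm he_j)\le\varphi(t)\pm hc_j+O(\sqrt N)$. Jensen's inequality and the bound on fluctuations give, in both systems,
\[
h\,\E\langle|\theta g_j-c_j|\rangle\le\E\log\sum_\pm\big\langle e^{\pm h(\theta g_j-c_j)}\big\rangle=O(\sqrt N).
\]
Thus $\E\langle|\theta g_j-c_j|\rangle=o(\theta^2)$. Gaussian integration by parts turns this into the Ghirlanda--Guerra identities. It also gives $\E\langle(a_j\cdot R)^{k_j}\rangle=1-c_j/(\theta^2t_j)+o(1)$ in both systems, so their paths agree.
\end{proof}

\section{Decoupling procedure}

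Throughout this section $J_0=0$, $\beta$ is fixed, and we assume
\begin{equation}\label{eq:A}
\text{the patterns are Gaussian, or they are binary and }\alpha>(\pi/2-1)^2. \tag{A}
\end{equation}
Let $Z^H=\sum_\sigma e^{\beta H(\sigma)/2}$. Let $Z_\rho^L$ be the sum of $e^{\beta L_0}$ over the pairs with $|v|^2=\rho N$, and let $Z^L=\sum_\rho Z^L_\rho$. Our aim is the following comparison.

\begin{proposition}\label{prop:main}
Under \eqref{eq:A}, $\E\log Z^L\le2\,\E\log Z^H+o(N)$ for every $\beta>0$. Moreover, for every $\delta\in(0,1]$ there is $\kappa_\delta>0$ such that
\begin{equation}\label{eq:strict}
\E\max_{\rho\ge\delta}L_0\le\E\max H-\kappa_\delta N+o(N).
\end{equation}
\end{proposition}

The intermediate models use two independent matrices $\Xi$ and $\Xi'$ of \emph{Gaussian} patterns. Put
\[
U(u)=\frac{|\Xi u|^2-p|u|^2}N,\qquad V_\mu(v)=\frac{(\xi'^\mu\cdot v)^2-|v|^2}N,\qquad Z^G=\sum_\sigma e^{\beta U(\sigma)/2}.
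\]
For $0<w\le1$ define
\[
Z_{\rho,n}(w)=\sum_{|v|^2=\rho N}\exp\beta\Big[U(u)-\sum_{\mu\le n}V_\mu(v)+w\sum_{n<\mu\le p}V_\mu(v)\Big].
\]
Subtracting the mean of the diagonal, as we do here, differs from removing the diagonal by $O(\sqrt N)$ in $L^1$, uniformly in the spins. We pass freely between the two. Let $p_1=p-\lceil\sqrt N\rceil$.

\subsection{Independent patterns for the flipping neurons}

\begin{lemma}\label{lem:dec}
Uniformly in $\rho$, $\E\log Z_\rho^L\le\E\log Z_{\rho,p_1}(w)+o(N)$. Also $\E\log Z^H\ge\E\log Z^G-o(N)$.
\end{lemma}

\begin{proof}
\emph{Gaussian patterns.} Let $A_1,A_2$ be symmetric matrices, and consider the exponent
\begin{equation}\label{eq:gen}
\sum_{i\ne j}(\xi_i^TA_1\xi_j)\,u_iu_j+\sum_{i\ne j}(\xi_i^TA_2\xi_j)\,v_iv_j .
\end{equation}
We replace the columns $\xi_i$ by $\xi_i'$ in the second sum, one at a time. We claim that no such step decreases $\E\log Z$.

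Condition on all the other columns. Then $Z=F_1(\xi_i)+F_2(\xi_i)$, where $F_1$ collects the terms with $u_i\ne0$ and $F_2$ those with $v_i\ne0$. The replacement turns this into $F_1(\xi_i)+F_2(\xi_i')$. Summing over the sign at site $i$ shows that $F_1$ and $F_2$ are nonnegative combinations of hyperbolic cosines of linear forms. They are therefore even and convex.

Royen's Gaussian correlation inequality \cite{Ro14,LM17} says that any two closed symmetric convex sets are positively correlated under a centred Gaussian measure. Applied to level sets, it gives $\E e^{-s(F_1+F_2)}\ge\E e^{-sF_1}\,\E e^{-sF_2}$ for all $s>0$. The claim now follows from
\[
\log x=\int_0^\infty(e^{-s}-e^{-sx})\,\frac{ds}s .
\]

With $A_1=-A_2=\beta I/N$ we reach $Z_{\rho,p}(w)$. Since $V_\mu\ge-1$, raising the coefficients of the last $\lceil\sqrt N\rceil$ terms $V_\mu$ to $w$ lowers $\log Z$ by at most $O(\sqrt N)$. This proves the first assertion. The second is an equality for Gaussian patterns.

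\emph{Binary patterns.} We first set aside the few patterns that can condense. A similar separation is needed for Hopfield's network \cite{ABC26,BD26}. Fix $\epsilon\in(0,1)$ and let $k=\lceil K/\epsilon^2\rceil$. Take an even function $\chi$ with bounded second and third derivatives such that
\[
\chi(m)=m^2\ \text{ for }|m|\le\epsilon,\qquad0\le\chi(m)\le m^2,\qquad|\chi'(m)|\le2\min(|m|,2\epsilon).
\]
By Lemma~\ref{lem:pat}(a), $\sum_\mu[m_\mu(u)^2+m_\mu(v)^2]\le K$. So for each pair of states there is a set $\cK$ of $k$ patterns with
\begin{equation}\label{eq:trunc}
L_0+p(1-2\rho)\le N\sum_{\mu\in\cK}m_\mu(u)^2+N\sum_{\mu\notin\cK}\big[\chi(m_\mu(u))-\chi(m_\mu(v))\big].
\end{equation}
There are polynomially many sets $\cK$, so by \eqref{eq:conc} we may fix one.

Interpolate the entries outside $\cK$ to Gaussian ones along $\sqrt t\,\xi+\sqrt{1-t}\,g$. By Taylor's formula, the $t$-derivative of $\E\log Z$ is at most a constant times the sum over these entries of $\E\sup|\partial^3\log Z|$. The supremum is over bounded changes of that entry. Such changes alter the Gibbs weights by a bounded factor, because $\chi'$ is bounded. Each supremum is therefore at most
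\[
C_\beta\,\epsilon\,\big\langle m_\mu(u)^2+m_\mu(v)^2\big\rangle+C_{\beta,\epsilon}\Big(N^{-1}\big\langle|m_\mu(u)|+|m_\mu(v)|\big\rangle+N^{-2}\Big).
\]
Summing over $i$ and $\mu$, the interpolation costs at most $C_\beta\epsilon N+o(N)$.

Next remove $\chi$. Use $\chi(m_\mu(u))\le m_\mu(u)^2$, and drop the terms $-\chi(m_\mu(v))$ on a further set $\cK'$ of $k$ patterns, outside which $|m_\mu(v)|\le\epsilon$. As before, $\cK'$ may be fixed. Now $\log Z$ is convex in the $k$ remaining binary patterns, and $\sgn g=\E[\sqrt{\pi/2}\,g\mid\sgn g]$. By Jensen's inequality we may replace these patterns by $\sqrt{\pi/2}$ times Gaussian ones.

We have reached an exponent of the form \eqref{eq:gen}, and we decouple it as above. The $v$-part contains $p-2k$ anti-Hebbian patterns, and it is treated as in the Gaussian case. The $u$-part has the matrix $\Xi^T\Lambda\Xi/N$, where $\Lambda$ is diagonal with $k$ entries equal to $\pi/2$ and the others equal to $1$.

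By \eqref{eq:A}, $\pi/2<1+\sqrt\alpha$. Spikes below this value create no outlier \cite{BS06}, so the largest eigenvalue of $\Xi^T\Lambda\Xi/N$ tends to the Marchenko--Pastur edge $(1+\sqrt\alpha)^2$. This matrix has the same rank as $\Xi^T\Xi/N$ and differs from it by a positive matrix of rank $k$. By interlacing, their ordered eigenvalues differ by $o(1)$ uniformly. Both laws are orthogonally invariant, so the two matrices can be coupled, with common eigenvectors, to lie within $o(1)$ in operator norm. Thus $\Lambda$ may be replaced by $I$. Letting $\epsilon\to0$ proves the first assertion.

For the second, use $m_\mu^2\ge\chi(m_\mu)$ in $Z^H$ and apply the same interpolation. In the model $Z^G$, the vector $(m_\mu(\sigma))_\mu$ has a rotation-invariant law under $\E\langle\cdot\rangle$, and its norm has bounded moments. Hence $\E\langle\sum_\mu[m_\mu^2-\chi(m_\mu)]\rangle\to0$. By Jensen's inequality, $\chi$ can be removed at a cost $o(N)$.
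\end{proof}

\subsection{Reversing the anti-Hebbian sign}

\begin{lemma}\label{lem:sign}
Uniformly in $\rho$, $\E\log Z_{\rho,p_1}(w)\le\E\log Z_{\rho,0}(w)+\alpha\beta(1-w)^2N+o(N)$.
\end{lemma}

\begin{proof}
There is nothing to prove when $v=0$. Suppose the bound fails along a sequence of positive $\rho_N\to\rho$. Apply Lemma~\ref{lem:contact} to $Z_{\rho_N,n}(w)$, with $x^1=v/|v|$, $n_1=p_1$, $b=\beta(1-w)^2$ and no parameter $\lambda$. The cavity system omits $V_n$. Then $\varphi_n-\beta\le\varphi_n'\le\varphi_n$, by $V_n\geq-1$ and Jensen's inequality.

With $c=\beta\rho_N$ and averages taken in the cavity system,
\[
\varphi_n-\varphi_{n-1}=\E\log\big\langle e^{-c(z^2-1)}\big\rangle-\E\log\big\langle e^{wc(z^2-1)}\big\rangle .
\]
By \eqref{eq:quadb}, now with $c=\beta\rho$, the upper limit of this difference is at most
\[
c\int_0^1\Big(\frac{2cD}{1+2cD}-w^2\,2cD\Big)dy\le c(1-w)^2\le b .
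\]
Here we used $\max_{x\ge0}[x/(1+x)-w^2x]=(1-w)^2$. This contradicts Lemma~\ref{lem:contact}(i).
\end{proof}

\subsection{Two Hopfield networks that share the neurons}

For regular $\phi\ge0$ on $\R^2$ let
\[
W_N(\phi)=\frac1N\,\E\log\iint\exp\Big[\sum_{i\le N}\phi(\xi_i\cdot x^1,\xi_i'\cdot x^2)\Big]dx^1dx^2 ,
\]
where $dx^s$ is the uniform probability measure on the unit sphere of $\R^p$. For $\phi$ on $\R$ we use a single sphere. The next lemma, for $d=1$, is a form of the known formula for Hopfield's network \cite{CCM26,ABC26}. We prove it in the form that we need, together with an upper bound for $d=2$.

\begin{lemma}\label{lem:sph}
(a) For every step path $q$ with values in $[0,1)^d$,
\[
\limsup W_N(\phi)\le\cP_\phi(q)+\alpha\sum_{s\le d}S(q^s).
\]
(b) For $d=1$, $\liminf W_N(\phi)\ge\inf_q[\cP_\phi(q)+\alpha S(q)]$, where the infimum is over the same paths.
\end{lemma}

\begin{proof}
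(a) Take a Ruelle cascade with parameters $\zeta_1,\dots,\zeta_k$ and leaves $\mathsf a$. Let $\mathsf a|l$ be the ancestor of $\mathsf a$ at depth $l$. Attach independent standard Gaussian vectors $g^s$ in $\R^p$ to the vertices, and put
\[
Y^s_{\mathsf a}=\sum_{l=0}^k\sqrt{\lambda_l^s}\,g^s_{\mathsf a|l},\qquad\psi^s(\zeta)=1-\int_\zeta^1q^s,\qquad \lambda^s_l\ge0 .
\]
The system $(n,\lambda)$ lives on the leaves and the spheres. It has the cascade weights and the exponent
\[
\sum_{i\le n}\phi(\xi_i\cdot x^1,\xi_i'\cdot x^2)+\sum_s\sqrt p\;Y^s_{\mathsf a}\cdot x^s-\frac p2\sum_{s,l}\lambda_l^s\,\psi^s(\zeta_l).
\]
Thus $\varphi_N(0)=NW_N(\phi)$. We first show that
\begin{equation}\label{eq:init}
\varphi_0(\lambda)\le p\sum_sS(q^s)+C\log\big(p(1+|\lambda|)\big).
\end{equation}
This expresses the convexity property of spherical spins found in \cite{CM26}. Here is a direct proof.

The recursion is additive over the spheres, so drop the index $s$. Put $\bar\lambda=\sum_l\lambda_l$. Cut $[0,\bar\lambda]$ into consecutive intervals of lengths $\lambda_l$, and let $\hat\zeta=\zeta_l$ on the $l$th interval. Define
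\[
b(\ell)=\frac1{D(0)}+\int_0^\ell\hat\zeta,\qquad \bar b=b(\bar\lambda)\ge1 .
\]
The spherical average of an exponential increases with the radius. Comparison with a Gaussian vector of covariance $I/\bar b$ therefore gives
\[
\log\int e^{\sqrt p\,Y\cdot x}dx\le\frac{|Y|^2}{2\bar b}-\log\mathbb P(\chi_p^2\ge\bar bp)\le\frac{|Y|^2}{2\bar b}+\frac p2(\bar b-1-\log\bar b)+C\log(\bar bp).
\]
We average the quadratic term over the cascade as in \eqref{eq:quad}. Up to the logarithmic error, $2\varphi_0/p$ is then at most
\begin{equation}\label{eq:tang}
\int_0^{\bar\lambda}\Big(\frac1{b(\ell)}-\psi(\hat\zeta(\ell))\Big)d\ell+\bar b-1-\log\bar b .
\end{equation}
Since $D(y)=1-\int_0^1\max(y,q)$, we have $\psi(\zeta)\ge D(y)+\zeta y$ for all $y\in[0,1]$. Let $y(\ell)$ be the largest solution of $D(y)=1/b(\ell)$. The integral in \eqref{eq:tang} is then at most $-\int y\,db$. After an integration by parts, \eqref{eq:tang} is at most $G(y(\bar\lambda))$, where
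\[
G(y)=\int_0^y\frac{dy'}{D(y')}+\frac{1-y}{D(y)}-1+\log D(y).
\]
Now $G'=\zeta(y)(1-y-D)/D^2\ge0$, and $G(y)=2S(q)$ for $y\ge\sup q$. This proves \eqref{eq:init}.

Applying \eqref{eq:init} to $q+\eta$, for a small constant $\eta>0$, shows that $\varphi_0(\lambda)\le p(C-c|\lambda|)$ with $c>0$. Also $0\le\varphi_n-\varphi_{n-1}\le C$. We may therefore restrict $\lambda$ to a fixed box, so large that no maximizer lies on its outer faces. As cavity system we take the system $n-1$.

Suppose (a) fails. By \eqref{eq:init}, Lemma~\ref{lem:contact} applies with $b=\cP_\phi(q)$. With \eqref{eq:cav} it gives a path $\tilde q$ such that $\cP_\phi(\tilde q)>\cP_\phi(q)$. Since $\lambda$ is a maximizer, $\partial\varphi_n/\partial\lambda_l^s\le0$. By Gaussian integration by parts this reads
\[
\E\big\langle R^s\,\mathbf 1\{\mathsf a|l=\mathsf a'|l\}\big\rangle\ge\int_{\zeta_l}^1q^s .
\]
The event $\{\mathsf a|l=\mathsf a'|l\}$ has probability $1-\zeta_l$, by the invariance property of cascades \cite{Pa13}. On an event of that probability, the mean of $R^s$ is at most the integral of its top quantiles. Hence $\int_\zeta^1\tilde q^s\ge\int_\zeta^1q^s$ at every $\zeta=\zeta_l$. The left side is concave in $\zeta$ and the right side is affine between these points, so the inequality holds for all $\zeta$. Then \eqref{eq:mono} gives $\cP_\phi(\tilde q)\le\cP_\phi(q)$, a contradiction.

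(b) We use a cavity scheme of Aizenman--Sims--Starr type \cite{ASS03}. Let $F_*$ denote the infimum. Fix $\epsilon>0$ and integers $A,B$ with $\alpha\le B/A\le\alpha+1$, and put $n_1=\lfloor(p-N^{7/8})/B\rfloor$. The system $n$ has $A(n_1-n)$ sites and a sphere in dimension $p-Bn$. Before the perturbation, $\varphi_{n_1}=0$ and $\varphi_0\le NW_N(\phi)$.

The cavity system has the sites of the system $n$ and the dimension $r=p-B(n-1)$ of the system $n-1$. Averaging over great subspheres gives $\varphi_n\le\varphi_n'$, and $\phi\ge0$ gives $\varphi_n'\le\varphi_{n-1}$. So \eqref{eq:adj} holds. If the cavity systems have path $q$, then $\varphi_{n-1}-\varphi_n'\to A\cP_\phi(q)$ by \eqref{eq:cav}.

To estimate $\varphi_n'-\varphi_n$, write $x=(\sqrt{1-|h|^2/r}\;\hat x,\;h/\sqrt r)$ with $h\in\R^B$. Let $Z(h)$ be the integral over $\hat x$ at fixed $h$. Passing from $h=0$ to $h$ changes overlaps by at most $2|h|^2/r$ and leaves self-overlaps unchanged. The number of sites is at most $r/\alpha$, and $\theta^2\log^2N=o(r)$. Gaussian interpolation therefore gives $\E\log Z(h)\ge\varphi_n-C|h|^2$.

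Under the uniform measure, $h$ is asymptotically standard Gaussian. Jensen's inequality for its law tilted by $e^{-|h|^2/2\epsilon}$ gives
\[
\varphi_n'+\E\log\big\langle e^{-|h|^2/2\epsilon}\big\rangle\ge\varphi_n-\frac B2\log(1+1/\epsilon)-CB\epsilon-o(1).
\]
By rotation invariance, the field $h$ has the law of $\sqrt r\,(\Gamma\Gamma^T)^{-1/2}\Gamma x$. Here $\Gamma$ is an independent Gaussian $B\times r$ matrix, and $\Gamma\Gamma^T/r\to I$. The first bound in \eqref{eq:quadb} was derived from bounded Lipschitz functions, so it applies to $h$. We obtain
\[
\liminf(\varphi_n'-\varphi_n)\ge\frac B2\int_0^1\Big(\frac1{D(y)+\epsilon}-\frac1{1+\epsilon-y}\Big)dy-CB\epsilon
=B\,S\Big(\frac q{1+\epsilon}\Big)-CB\epsilon .
\]
By \eqref{eq:mono}, $\cP_\phi(q)\geq\cP_\phi(q/(1+\epsilon))-C\epsilon$. Approximating $q/(1+\epsilon)$ by step paths, we find $\limsup(\varphi_n-\varphi_{n-1})\le-A(F_*-C\epsilon)$.

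Lemma~\ref{lem:contact} now forces $\liminf\varphi_0/n_1\ge A(F_*-C\epsilon)$. Let $\epsilon\to0$ and $B/A\to\alpha$.
\end{proof}

\begin{lemma}\label{lem:two}
$\E\log\sum_\rho Z_{\rho,0}(1)\le2\,\E\log Z^G+o(N)$.
\end{lemma}

\begin{proof}
Linearize each square with a standard Gaussian vector in $\R^p$. Its squared length, divided by $N$, has the rate function $I(r)=\frac12[r-\alpha-\alpha\log(r/\alpha)]$. Summing over the spins produces the functions
\[
\phi_r(z)=\log2\cosh(\sqrt{\beta r}\,z),\qquad
\phi_{r_1,r_2}=\sum_\pm\log2\cosh h_\pm,
\]
where $h_\pm=\sqrt{\beta r_1/2}\;z^1\pm\sqrt{\beta r_2/2}\;z^2$. On the event of Lemma~\ref{lem:pat}(a), the logarithms of the spherical integrals are $O(N)$-Lipschitz in $\sqrt r$, $\sqrt{r_1}$ and $\sqrt{r_2}$. They also concentrate. Laplace's method gives
\begin{align*}
\liminf\tfrac1N\E\log Z^G+\tfrac12\alpha\beta&\ge\sup_{r>0}\,[\liminf W_N(\phi_r)-I(r)],\\
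\limsup\tfrac1N\E\log\textstyle\sum_\rho Z_{\rho,0}(1)+\alpha\beta&\le\sup_{r_1,r_2>0}[\limsup W_N(\phi_{r_1,r_2})-I(r_1)-I(r_2)].
\end{align*}
By symmetry we may write $r_1=r(1+c)$ and $r_2=r(1-c)$ with $0\le c<1$. Then
\begin{equation}\label{eq:I}
I(r_1)+I(r_2)=2I(r)-\tfrac\alpha2\log(1-c^2).
\end{equation}

Let $q$ be a one-dimensional step path with $\sup q<1$, and let $\zeta$ and $D$ be its functions. We use the order parameter of two coupled replicas \cite{FPV92,Ta06}. Put
\[
y^1=\frac{y+\min(y,c)}{1+c},\qquad y^2=\frac{(y-c)_+}{1-c},\qquad
\tilde\zeta(y)=\begin{cases}\zeta(y)/2,&y<c,\\ \zeta(y),&y\ge c.\end{cases}
\]
Composing $y\mapsto(y^1,y^2)$ with the quantile function of $\tilde\zeta$ gives a step path $(q^1,q^2)$ with values in $[0,1)^2$.

In its recursion, the increments of $h_+$ and $h_-$ have variance $\beta r\,dy$. For $y>c$ they are independent, so the two terms of $\phi_{r_1,r_2}$ evolve separately. For $y<c$ they are equal, and the halved exponent acts on twice the one-dimensional function. Hence $\cP_{\phi_{r_1,r_2}}(q^1,q^2)=2\cP_{\phi_r}(q)$.

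The functions $D$ of the two components are $D^1(y^1)=D(y)/(1+c)$ for all $y$, and $D^2(y^2)=D(y)/(1-c)$ for $y\ge c$. With $\bar y=\max(c,\sup q)$,
\[
2S(q^1)=\int_0^c\frac{2\,dy}D+\int_c^{\bar y}\frac{dy}D+\log\frac{1-\bar y}{1+c},\qquad
2S(q^2)=\int_c^{\bar y}\frac{dy}D+\log\frac{1-\bar y}{1-c}.
\]
So $S(q^1)+S(q^2)=2S(q)-\frac12\log(1-c^2)$. The logarithm cancels against \eqref{eq:I}, and Lemma~\ref{lem:sph}(a) gives
\[
\limsup W_N(\phi_{r_1,r_2})-I(r_1)-I(r_2)\le2\,[\cP_{\phi_r}(q)+\alpha S(q)-I(r)].
\]
Minimize over $q$ and apply Lemma~\ref{lem:sph}(b).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
The first assertion follows from \eqref{eq:conc} and Lemmas~\ref{lem:dec}, \ref{lem:sign} and \ref{lem:two} with $w=1$.

For the second, put $V=\sum_\mu V_\mu$. Divide the same lemmas by $\beta N$, and let $\beta\to\infty$ after $N\to\infty$. This gives
\begin{align*}
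\E\max_{\rho\ge\delta}L_0&\le\E\max_{\rho\ge\delta}[U(u)+wV(v)]+\alpha(1-w)^2N+o(N),\\
\E\max[U(u)+V(v)]&\le\E\max H+o(N).
\end{align*}
At a maximizer on the right of the first line, the signs of $v$ maximize $V$ on the support of $v$. So $V(v)\ge\epsilon_\delta N-o(N)$ by Lemma~\ref{lem:pat}(d). Therefore
\[
\E\max_{\rho\ge\delta}L_0\le\E\max H-\big[(1-w)\epsilon_\delta-\alpha(1-w)^2\big]N+o(N).
\]
The bracket is positive for $w$ slightly below $1$.
\end{proof}

\section{Results}

\subsection{Negative self-interaction}

We start with $J_0<0$, where \eqref{eq:A} is not needed.

\begin{theorem}\label{thm:neg}
Let the patterns be binary or Gaussian, and let $\alpha>0$ and $J_0<0$. There are $c>0$ and $T_0>0$ such that the following hold.
\begin{enumerate}
\item[(a)] With probability tending to one, $\max L_{J_0}\ge\max H+J_0N+cN$, and every ground state has $\rho\ge c$.
\item[(b)] For $0<T\le T_0$, $\liminf_NQ_N\ge c$.
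\item[(c)] For $0<T\le T_0$ and all large $N$, $C_N(2t)-C_N(2t+1)\ge c$ for every integer $0\le t\le cN/4$.
\end{enumerate}
\end{theorem}

The proof needs a bound on the number of well separated low states of Hopfield's network. Call a set of states \emph{$\delta$-separated} if its Hamming distances are all at least $\delta N$.

\begin{lemma}\label{lem:few}
For each $\delta>0$ there is $y>0$ such that $\E X=o(N)$, where
\[
X=\max_{\cA\ \delta\text{-separated}}\ \frac1y\log\sum_{\sigma\in\cA}e^{yH(\sigma)}-\max H .
\]
\end{lemma}

\begin{proof}
The function $H$ differs from $|\Xi\sigma|^2/N$ by a term that does not depend on $\sigma$. Let $M_p=\E\max_\sigma|\Xi\sigma|^2/N$. Averaging over the subsets of $p$ patterns among $p+n$ gives $M_{p+n}\le(1+n/p)M_p\le M_p+Cn$.

Take $n=\lceil\epsilon N\rceil$, and apply $z^2\ge2z-1$ to $z=\xi^\mu\cdot\sigma/\sqrt N$ for each new pattern. By the central limit theorem, $n^{-1/2}\sum_{\mu>p}\xi^\mu$ can be coupled to a standard Gaussian vector $g$ within expected $\ell^1$ distance $o(N)$. With concentration we obtain, with probability tending to one,
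\[
\E_g\max_\sigma\big[H(\sigma)+2\sqrt\epsilon\,g\cdot\sigma\big]\le\max H+C'\epsilon N ,
\]
where $C'$ depends only on $\alpha$.

Let $e^{N\Sigma}$ be the largest size of a $\delta$-separated subset of $\{H\ge\max H-\epsilon N\}$. By Sudakov's inequality \cite{Ve18}, the left side above is at least $\max H-\epsilon N+c'N\sqrt{\epsilon\delta\Sigma}$, with $c'>0$ absolute. So for each fixed $\epsilon>0$ we have $\Sigma\le y\epsilon$ with probability tending to one, where $y\ge1$ depends only on $\alpha$ and $\delta$.

Apply this to the multiples of a small $\epsilon_0$, up to $1+\epsilon_0$. Each energy shell of width $\epsilon_0N$ contributes at most $e^{y\epsilon_0N}$ to $\sum_\cA e^{y(H-\max H)}$. The states below $\max H-N$ contribute at most $1$. Thus $X\le\epsilon_0N+O(1)$ with probability tending to one. Since $0\le X\le N$ always, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:neg}(a)]
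Put $\gamma=-J_0$ and
\[
G=\max L_{J_0}-J_0N-\max H=\max\big[L_0+2\gamma|v|^2\big]-\max H\ \ge0 .
\]
Fix $\delta<1/2$ with $\omega(2\delta)\le\gamma/4$, and take $y$ from Lemma~\ref{lem:few}. Let $\eta<\delta$ be a small number chosen last, and put $\Delta=\omega(2\eta)\eta N$. Let $I$ be a fixed set of $n=\lfloor\eta N\rfloor$ sites. For a configuration $a$ of the other sites define
\[
H_0(a)=\sum_{j,k\notin I}J_{jk}a_ja_k,\qquad h_i(a)=\sum_{j\notin I}J_{ij}a_j,\qquad\hat H(a)=H_0(a)+2\sum_{i\in I}|h_i(a)| .
\]
Scan these configurations in decreasing order of $H_0$. Keep each one that is at distance at least $\delta N$ from all those kept before. The resulting set $\cA$ is $\delta$-separated and does not depend on the columns in $I$. Every configuration is within distance $\delta N$ of an element of $\cA$ whose $H_0$ is at least as large. Put $M=\max_\cA\hat H$. In the first two steps we work on the event of Lemma~\ref{lem:pat}(b) for $2\delta$ and $2\eta$.

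\emph{Step 1: $\max H\le M+G+5\Delta$.}
Let $\sigma$ maximize $H$, and let $a\in\cA$ be associated in this way with its restriction to $I^c$. Let $\tau$ equal $a$ outside $I$ and $\sigma$ on $I$. Let $S$ be the set where $\sigma$ and $\tau$ differ, and $d=|S|$. Then
\[
H(\sigma)-H(\tau)\le4\,\|J_{I\cup S,I\cup S}\|\sqrt{nd}.
\]
If $d\le n$, this is at most $4\Delta$. If $d>n$, it is at most $\gamma d$. In that case \eqref{eq:L}, applied to the pair $(\sigma,\tau)$, gives $G\ge-\gamma d/2-\gamma d/2+2\gamma d=\gamma d$. In both cases $H(\sigma)\le H(\tau)+G+4\Delta$. Finally $H(\tau)\le\hat H(a)+\Delta$.

\emph{Step 2: soft sites give a gain.}
Call $i\in I$ \emph{soft} for $a$ if $|h_i(a)|\le\gamma/2$, and let $n(a)$ be the number of soft sites. Extend $a$ to a state $\sigma^a$ by the signs of the $h_i(a)$. Let $\tau^a$ be $\sigma^a$ with its soft sites reversed. Then
\[
H(\sigma^a)\ge\hat H(a)-\Delta,\qquad L_0(\sigma^a,\tau^a)\ge\hat H(a)-\gamma n(a)-\Delta .
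\]
The second inequality gives
\begin{equation}\label{eq:soft}
\gamma n(a)\le\max H+G+\Delta-\hat H(a).
\end{equation}
Let $[\cdot]$ be the average over $\cA$ with weights proportional to $e^{2y\hat H}$. By convexity of $y\mapsto\log\sum_\cA e^{y\hat H}$, and because the $\sigma^a$ are $\delta$-separated,
\[
[\hat H]\ge2M-\frac1y\log\sum_{a\in\cA}e^{y\hat H(a)}\ge2M-\max H-X-\Delta .
\]
Averaging \eqref{eq:soft} and using Step~1, we get
\begin{equation}\label{eq:gain}
\gamma\,[n(a)]\le3G+12\Delta+X .
\end{equation}

\emph{Step 3: there are soft sites.}
We have $h_i(a)=\xi_i\cdot x_a$, where $x_a=N^{-1}\sum_{j\notin I}a_j\xi_j$. By Lemma~\ref{lem:pat}(a) and (c), the columns outside $I$ have the following property with probability tending to one. For every $a$, $|x_a|^2\le K$, and at least $p/4$ coordinates of $x_a$ have modulus between $\epsilon_{1/2}/\sqrt N$ and $2\sqrt{K/p}$.

By the Berry--Esseen theorem, these coordinates contribute to $h_i(a)$ a nearly Gaussian term whose variance is bounded above and below. The other coordinates contribute an independent term, of modulus at most $2\sqrt K$ with probability at least $3/4$. So $i$ is soft for $a$ with probability at least $c_0=c_0(\alpha,\gamma)>0$ over $\xi_i$.

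Let $[\cdot]_i$ be the average with the term $2|h_i|$ omitted from $\hat H$. Its weights do not depend on $\xi_i$. Put $Y_1=[\mathbf 1\{i\text{ soft}\}]_i\le1$ and $Y_2=[e^{4y|h_i|}]_i$. The Cauchy--Schwarz inequality gives
\[
\E_{\xi_i}[\mathbf 1\{i\text{ soft}\}]\ge\E_{\xi_i}\frac{Y_1}{Y_2}\ge\frac{(\E_{\xi_i}Y_1)^2}{\E_{\xi_i}Y_2}\ge\frac{c_0^2}{2e^{8y^2K}}=:c_1 .
\]
The constant $c_1$ does not depend on $\eta$. Taking expectations in \eqref{eq:gain},
\[
3\,\E G\ge\big[\gamma c_1-12\,\omega(2\eta)\big]\eta N-o(N).
\]
The bracket is positive for small $\eta$, and $G$ concentrates. This proves the bound on $\max L_{J_0}$. By \eqref{eq:L}, every pair of states satisfies
\begin{equation}\label{eq:rho}
L_0+2\gamma|v|^2\le\max H+2(\|J\|+\gamma)\rho N .
\end{equation}
At a ground state the left side equals $\max H+G$, so $\rho$ is bounded below.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:neg}(b)]
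The Gibbs average of the left side of \eqref{eq:rho} is at least $\max H+G-TN\log4$. Hence there is $\rho_0>0$ such that $\E\langle\rho\rangle\ge2\rho_0$ for small $T$ and large $N$. It follows that $\E\langle\mathbf 1\{\rho\ge\rho_0\}\rangle\ge\rho_0$.

Put $x=\xi^1\cdot u/\sqrt N$ and $z=\xi^1\cdot v/\sqrt N$. Symmetry among the patterns, together with Lemma~\ref{lem:pat}(c), gives
\begin{equation}\label{eq:low}
\E\langle x^2+z^2\rangle\le\frac{\E\|\Xi\|^2}p\le K',\qquad
\liminf\E\langle\rho\,z\tanh z\rangle\ge\tfrac12\rho_0^2\,\epsilon_{\rho_0}\tanh\epsilon_{\rho_0}.
\end{equation}
Now integrate by parts in $\E\langle z\tanh z\rangle=N^{-1/2}\sum_i\E\,\xi_i^1\langle v_i\tanh z\rangle$. Since $u\cdot v=0$,
\[
\E\big\langle(1+2\beta\rho)\,z\tanh z\big\rangle=\E\Big\langle\frac\rho{\cosh^2z}\Big\rangle-2\beta\,\E\Big\langle\tanh z\;\frac{x'\,v\cdot u'-z'\,v\cdot v'}N\Big\rangle+O(N^{-1/2}).
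\]
The missing diagonal of $J$ contributes to the error term. For binary entries there is also an error bounded by second derivatives in $\xi_i^1\in[-1,1]$. Each is at most $C_\beta\langle1+x^2+z^2\rangle/N$, because the Gibbs weights change by a bounded factor on this interval. By \eqref{eq:low}, the total is again $O(N^{-1/2})$.

Let $\mathsf U=\langle uu^T\rangle/N$ and $\mathsf V=\langle vv^T\rangle/N$. Both matrices are positive semidefinite with trace at most $1$, and $Q_N=\E\tr\mathsf V^2$. Moreover $\langle(v\cdot u'/N)^2\rangle=\tr\mathsf{UV}\le(\tr\mathsf V^2)^{1/2}$. The Cauchy--Schwarz inequality therefore gives
\[
\E\langle\rho\,z\tanh z\rangle\le\frac T2+\sqrt{2K'}\,Q_N^{1/4}+o(1).
\]
For small $T$, comparison with \eqref{eq:low} bounds $\liminf Q_N$ below by a constant that does not depend on $T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:neg}(c)]
The operator $P$ is self-adjoint for the scalar product $(\cdot,\cdot)$ of the stationary law. For a unit vector $e$ put $f(\sigma)=e\cdot\sigma$. Then $(f,(1-P)f)=2\langle(e\cdot v)^2\rangle$. Also $(f,(1-P^2)f)\le1$, because this is the mean variance of $f(\tau)$ given $\sigma$, and the neurons are updated independently.

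On $[-1,1]$ we have $\lambda^{2t}(1-\lambda)\ge(1-\lambda)-2t(1-\lambda^2)$. Hence
\[
(f,P^{2t}(1-P)f)\ge2\langle(e\cdot v)^2\rangle-2t .
\]
The left side is a nonnegative quadratic form in $e$. Its trace has expectation $N[C_N(2t)-C_N(2t+1)]$. Choose for $e$ the top eigenvector of $\mathsf V$, whose eigenvalue is at least $\tr\mathsf V^2$. This gives
\[
C_N(2t)-C_N(2t+1)\ge2Q_N-2t/N ,
\]
and (c) follows from (b).
\end{proof}

\subsection{The threshold}

We now show that the order disappears precisely at $J_0=0$.

\begin{theorem}\label{thm:pos}
Let the patterns be Gaussian with $\alpha>0$, or binary with $\alpha>(\pi/2-1)^2$.
\begin{enumerate}
\item[(a)] For $J_0\ge0$, $\;N^{-1}(\max L_{J_0}-\max H)\to J_0$ in probability.
\item[(b)] For every $\delta\in(0,1]$ there is $\gamma_\delta>0$ such that, for each $J_0\ge-\gamma_\delta$, every ground state has $\rho<\delta$ with probability tending to one.
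\item[(c)] For $J_0>0$ there is $T_0>0$ such that, for $0<T\le T_0$,
\[
Q_N\to0\qquad\text{and}\qquad\limsup\E\langle\rho\rangle\le3e^{-J_0/T}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Letting $\beta\to\infty$ in Proposition~\ref{prop:main} gives $\E\max L_0\le\E\max H+o(N)$. For $J_0\ge0$,
\[
\max H+J_0N\le\max L_{J_0}\le\max L_0+J_0N ,
\]
and the claim follows.

(b) Take $\gamma_\delta=\kappa_\delta/4$. By \eqref{eq:L}, \eqref{eq:strict} and concentration, for $J_0\ge-\gamma_\delta$ and with probability tending to one,
\begin{equation}\label{eq:far}
\max_{\rho\ge\delta}L_{J_0}\le\max H+J_0N-\kappa_\delta N/4\le\max L_{J_0}-\kappa_\delta N/4 .
\end{equation}

(c) Choose $\delta$ with $\omega(\delta)\le J_0/2$. If $T\log4<\kappa_\delta/4$, then \eqref{eq:far} shows that the Gibbs probability of $\rho\ge\delta$ vanishes. If $d=|v|^2\le\delta N$, then \eqref{eq:L} and Lemma~\ref{lem:pat}(b) give
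\[
L_{J_0}(\sigma,\tau)\le\tfrac12\big[L_{J_0}(\sigma,\sigma)+L_{J_0}(\tau,\tau)\big]-J_0d .
\]
By convexity of the exponential, $\langle\mathbf 1\{|v|^2=d\}\rangle\le\binom Nde^{-\beta J_0d}$. Summing over $d$ shows that $\rho\le3e^{-\beta J_0}$ with Gibbs probability tending to one.

Condition on a vector $u$ for which this bound holds, and let $S$ be the set of its zeros. Then $v\in\{\pm1\}^S$ has weight $e^{-\beta v^TJ_{SS}v}$. For small $T$ we have $2\beta\|J_{SS}\|\le2\beta\,\omega(3e^{-\beta J_0})\le1/4$. The weight is thus proportional to $e^{v^T\mathsf Mv/2}$ with $0\le\mathsf M\le I/2$.

As in \cite{BB19}, linearize this weight with a Gaussian vector $g$. Given $g$, the spins are independent with means $\tanh(\mathsf M^{1/2}g)_i$. The potential of $g$ has Hessian at least $I/2$, so its law satisfies a Poincar\'e inequality with constant $2$. Hence the conditional covariance of $v$ is at most $2I$, and its conditional mean is zero by symmetry. The conditional mean of $(v\cdot v'/N)^2$, given $u$ and $v'$, is therefore at most $2/N$. This proves $Q_N\to0$.
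\end{proof}

\section{Summary and conclusions}

We have determined when the stationary state of Little's Hebbian network oscillates at low temperature. For binary and Gaussian patterns at every positive load, any negative self-interaction gives period-two order, and this order is stable to weak synaptic noise. Under \eqref{eq:A}, any positive self-interaction excludes it at low temperature, and at $J_0=0$ the ground-state energy per neuron is that of Hopfield's network. The flipping fraction of the ground states is then $o(1)$ for $J_0\ge0$, positive for $J_0<0$, and tends to zero as $J_0\uparrow0$. The first cycles to appear are therefore partial flips. Full flips take over at the latest when $J+J_0I$ becomes negative definite, that is, for $J_0<-1-2\sqrt\alpha$.

These results do not conflict with the damping of the pattern overlap observed in \cite{MT08}. For Gaussian patterns the overlap with any given pattern vanishes by rotation invariance, and yet the autocorrelation oscillates. The damping of the overlap thus does not imply the absence of cycles. The results also show what replaces the paramagnet of negative entropy in \cite{FK87}: at low temperature the flipping neurons have glassy order of their own, with $Q_N$ bounded away from zero.

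Three limitations should be kept in mind. First, Theorem~\ref{thm:pos} is not proved for binary patterns with $\alpha\le(\pi/2-1)^2$, a range that contains the retrieval phase. A condensed binary pattern acts as an external field, and it destroys the evenness used in Lemma~\ref{lem:dec}. Theorem~\ref{thm:neg} does hold in that range, and the equality of ground-state energies is elementary for $J_0\ge\alpha$, where $J+J_0I$ is positive semidefinite. So the zero-temperature threshold lies in $[0,\alpha]$ there. Second, we have not located the temperature at which the order melts, nor settled the behaviour of $Q_N$ at $J_0=0$ and $T>0$. Third, the theorems concern the stationary state. They do not say how long the network takes to reach it from a given cue.

\begin{thebibliography}{99}

\bibitem{Li74} Little W A 1974 The existence of persistent states in the brain \emph{Math. Biosci.} {\bf19} 101

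\bibitem{Pe84} Peretto P 1984 Collective properties of neural networks: a statistical physics approach \emph{Biol. Cybern.} {\bf50} 51

\bibitem{AGS85} Amit D J, Gutfreund H and Sompolinsky H 1985 Spin-glass models of neural networks \emph{Phys. Rev.} A {\bf32} 1007

\bibitem{FK87} Fontanari J F and K\"oberle R 1987 \emph{Phys. Rev.} A {\bf36} 2475; 1988 \emph{J. Physique} {\bf49} 13

\bibitem{MT08} Metz F L and Theumann W K 2008 Instability of frozen-in states in synchronous Hebbian neural networks, arXiv:0805.1839

\bibitem{CCM26} Camilli F, Contucci P and Mingione E 2026 The solution of the Hopfield model with Gaussian patterns, arXiv:2610.32618

\bibitem{ABC26} Ali A, Boursier J, Chen H-B, Ho F-H, Issa V and Mourrat J-C 2026 Free energy of the Hopfield model, arXiv:2611.03306

\bibitem{BD26} Barra A and Durante F 2026 Existence of the thermodynamic limit for the Hopfield model, arXiv:2610.41938

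\bibitem{Mo21} Mourrat J-C 2021 Nonconvex interactions in mean-field spin glass models \emph{Probab. Math. Phys.} {\bf2} 281

\bibitem{CIM26} Chen H-B, Issa V and Mourrat J-C 2026 Free energy of non-convex multi-species spin glasses with centered Ising spins, arXiv:2606.16636

\bibitem{CM26} Chen H-B and Mourrat J-C 2026 Free energy of non-convex multi-species spherical spin glasses, arXiv:2609.32710

\bibitem{CHI26} Chen H-B, Ho F-H and Issa V 2026 Free energy of non-convex vector spin glasses, arXiv:2610.18744

\bibitem{BPR92} Brunetti R, Parisi G and Ritort F 1992 Asymmetric Little spin-glass model \emph{Phys. Rev.} B {\bf46} 5339

\bibitem{Ve18} Vershynin R 2018 \emph{High-Dimensional Probability} (Cambridge: Cambridge University Press)

\bibitem{BLM13} Boucheron S, Lugosi G and Massart P 2013 \emph{Concentration Inequalities} (Oxford: Oxford University Press)

\bibitem{Pa13} Panchenko D 2013 \emph{The Sherrington--Kirkpatrick Model} (New York: Springer)

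\bibitem{Pa15} Panchenko D 2015 The free energy in a multi-species Sherrington--Kirkpatrick model \emph{Ann. Probab.} {\bf43} 3494

\bibitem{Ro14} Royen T 2014 A simple proof of the Gaussian correlation conjecture extended to multivariate gamma distributions \emph{Far East J. Theor. Stat.} {\bf48} 139

\bibitem{LM17} Lata{\l}a R and Matlak D 2017 Royen's proof of the Gaussian correlation inequality \emph{Geometric Aspects of Functional Analysis} (Lecture Notes in Mathematics 2169) p 265

\bibitem{BS06} Baik J and Silverstein J W 2006 Eigenvalues of large sample covariance matrices of spiked population models \emph{J. Multivariate Anal.} {\bf97} 1382

\bibitem{ASS03} Aizenman M, Sims R and Starr S L 2003 Extended variational principle for the Sherrington--Kirkpatrick spin-glass model \emph{Phys. Rev.} B {\bf68} 214403

\bibitem{FPV92} Franz S, Parisi G and Virasoro M A 1992 The replica method on and off equilibrium \emph{J. Physique} I {\bf2} 1869

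\bibitem{Ta06} Talagrand M 2006 The Parisi formula \emph{Ann. Math.} {\bf163} 221

\bibitem{BB19} Bauerschmidt R and Bodineau T 2019 A very simple proof of the LSI for high temperature spin systems \emph{J. Funct. Anal.} {\bf276} 2582

\end{thebibliography}

\end{document}
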